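\documentclass{article}
\usepackage{amsmath,amssymb}
\title{Sparse Eigenvectors from Blocks of the Fourier Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\proof}{\noindent\textsc{Proof: }}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Bradley's theorem that the $N$-dimensional
discrete Fourier transform has a basis of sparse eigenvectors. The
proof cuts the Fourier matrix into pieces that commute with it. When
$N$ is a perfect square, the same pieces give an orthonormal basis
with the same sparsity bound.
\end{abstract}

\section{Introduction}

The discrete Fourier transform (DFT) on $\CC^N$ is the unitary matrix
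$D$ with entries
\[ D_{j,k}=\omega^{jk}/\sqrt N, \qquad \omega=e^{-2\pi i/N}, \]
where the indices are read modulo $N$. Like every unitary matrix, it
has a basis of eigenvectors. Its eigenvalues are highly repeated,
however, so there are many such bases, and we can ask for one with
additional properties.

McClellan and Parks~\cite{mcclellan} found the multiplicities and an
explicit basis. Gr\"unbaum~\cite{grunbaum} and Dickinson and
Steiglitz~\cite{dickinson} obtained orthogonal bases by diagonalizing
matrices that commute with $D$, and Candan~\cite{candan} described the
space of commuting matrices. Bradley~\cite{bradley} asked instead for
small \emph{sparsity}, the sparsity of $v$ being the number
$|\supp v|$ of its non-zero coordinates. Write $N=\eta_1\eta_2$ with
integers $1\le\eta_1\le\eta_2$ as close together as possible.
Bradley's main theorem provides an eigenbasis of sparsity at most
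$2(\eta_1+\eta_2)$. His proof, the only earlier one we know, builds a
basis of modulated Dirac combs, computes their transforms, and projects
them onto the four eigenspaces. For prime $N$, where this bound is
trivial, eigenvectors of small support were later studied by Fendler
and Kaiblinger~\cite{fendler}.

In this paper we prove Bradley's theorem without constructing any
vectors or eigenspace projections. We write $2D$ as a sum of matrices
that commute with $D$ and have few non-zero rows. These matrices
break any given eigenvector into sparse ones. The complete argument is
Lemma~\ref{lem:commute} together with the paragraph that proves
Theorem~\ref{thm:main}.

The remaining sections are not needed for that theorem. They recover
two of Bradley's complements: the bound is within a factor of four of
the best possible, and for square $N$ it can be met by an orthonormal
basis. More generally, whenever $m^2$ divides $N$ we obtain an
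orthonormal eigenbasis of sparsity at most $4N/m$.

\section{Commuting Blocks}

Suppose $m$ divides $N$. By an \emph{$m$-class} we mean a set of
indices of the form
\[ A=\{j : j\equiv\pm a \bmod m\}. \]
The $m$-classes partition the indices, and each has at most $2N/m$
elements. Let $P_A$ be the diagonal matrix with ones on $A$ and zeros
elsewhere. Then $P_ADP_B$ is the block of $D$ in rows $A$ and columns
$B$, padded with zeros. We add this block to its mirror image:
\[ K_{A,B}=P_ADP_B+P_BDP_A. \]

\begin{lemma}\label{lem:commute}
Suppose $mn$ divides $N$. If $A$ is an $m$-class and $B$ is an
$n$-class, then $K_{A,B}$ commutes with $D$.
\end{lemma}

\proof Write $P=P_A$ and $Q=P_B$. We have
\[ (DPD)_{j,k}=\frac1N\sum_{l\in A}\omega^{l(j+k)}. \]
Replacing $l$ by $l+m$ permutes $A$ and multiplies the sum by
$\omega^{m(j+k)}$. A non-zero entry therefore requires $N\mid m(j+k)$.
This forces $j\equiv-k \bmod n$, and hence $Q_{j,j}=Q_{k,k}$. Thus
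$DPD$ commutes with $Q$. Symmetrically, $DQD$ commutes with $P$, and so
\[ DK_{A,B}=(DPD)Q+(DQD)P=Q(DPD)+P(DQD)=K_{A,B}D. \]
\eop

The fact that $DPD$ commutes with $Q$ is a finite form of a principle
known in quantum mechanics: functions of position and of momentum
commute when they have suitably matched periods (see~\cite{biniok} and
the references there). Our contribution is to apply it to the
matrices $K_{A,B}$.

\section{The Sparse Basis}

We can now prove the main theorem.

\begin{theorem}[Bradley]\label{thm:main}
For every $N\ge1$, the space $\CC^N$ has a basis consisting of
eigenvectors of $D$ of sparsity at most $2(\eta_1+\eta_2)$.
\end{theorem}

\proof Let $A$ run over the $\eta_1$-classes and $B$ over the
$\eta_2$-classes. Since $\sum_AP_A=\sum_BP_B=I$, we have
$\sum_{A,B}K_{A,B}=2D$. So if $v$ is an eigenvector with eigenvalue
$\lambda$, then
\[ v=\frac1{2\lambda}\sum_{A,B}K_{A,B}\,v. \]
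By Lemma~\ref{lem:commute}, each non-zero term is again an
eigenvector. It vanishes outside $A\cup B$, a set of at most
$2\eta_2+2\eta_1$ indices. As $D$ is unitary, its eigenvectors span
$\CC^N$. Hence so do these sparse ones, and we choose a basis from
among them.\eop

\section{A Lower Bound}

How far is Theorem~\ref{thm:main} from optimal? Bradley answers this
by quoting the uncertainty inequalities of Donoho and
Stark~\cite{donoho} and Meshulam~\cite{meshulam}. For completeness we
prove what is needed, which is Meshulam's inequality in a linear form.
The prime case is due to Bir\'o and Tao~\cite{tao}, and we follow
Frenkel's proof~\cite{frenkel}. The induction is Meshulam's, except
that carrying two weights lets us omit his case analysis.

\begin{lemma}\label{lem:uncertainty}
For any non-zero $v\in\CC^N$ and any $\alpha,\beta>0$, some divisor
$d$ of $N$ satisfies
\[ \alpha|\supp v|+\beta|\supp Dv|\ \ge\ \alpha d+\beta N/d. \]
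\end{lemma}

\proof The case $N=1$ is trivial. Suppose $N=p$ is prime, and put
$S=\supp v\subseteq\{0,\dots,p-1\}$ and $s=|S|$. We claim that $Dv$
has fewer than $s$ zeros. Otherwise some non-zero polynomial
$f=\sum_{j\in S}c_jx^j$ vanishes at $s$ distinct powers of $\omega$.
These are linear conditions over $\mathbb{Q}(\omega)$, so we may take
the $c_j$ in $\ZZ[\omega]$ and not all divisible by $1-\omega$. The
image $\bar f$ of $f$ over $\ZZ[\omega]/(1-\omega)=\mathbb{F}_p$ is
then non-zero and divisible by $(x-1)^s$. Applying $(x\,d/dx)^r$ and
setting $x=1$ gives $\sum_{j\in S}\bar c_jj^r=0$ for $0\le r<s$. This
Vandermonde system forces $\bar f=0$, a contradiction. Thus
$|\supp v|+|\supp Dv|\ge p+1$. Both terms are at least $1$, so the
lemma holds with $d=p$ if $\alpha\le\beta$, and with $d=1$ otherwise.

Now let $N=N_1N_2$ with $N_1,N_2>1$, and use induction. Form the
$N_1\times N_2$ array $X$ with $X_{a,y}=v_{a+N_1y}$. Apply the
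$N_2$-dimensional DFT to each row and multiply entry $(a,b)$ by
$\omega^{ab}$ to get an array $Y$. Apply the $N_1$-dimensional DFT to
each column of $Y$ to get $Z$. The identity
\[ \omega^{(b+N_2x)(a+N_1y)}=\omega^{N_2xa}\,\omega^{ab}\,\omega^{N_1by} \]
shows that $Z_{x,b}=(Dv)_{b+N_2x}$. (This is the Cooley--Tukey
factorization.)

Let $t$ be the number of non-zero rows of $X$, equivalently of $Y$.
Let $u$ be the number of non-zero columns of $Z$, equivalently of $Y$.
Choose a sparsest non-zero row of $X$ and a sparsest non-zero column
of $Z$, with sparsities $s$ and $w$. Then $|\supp v|\ge ts$ and
$|\supp Dv|\ge uw$. The transform of the chosen row has sparsity at
most $u$, and the chosen column is the transform of a vector of
sparsity at most $t$. We apply the inductive hypothesis to the row,
with weights $\alpha t,\beta w$, and then to that vector, with weights
$\alpha d,\beta N_2/d$. This gives $d\mid N_2$ and $e\mid N_1$ with
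\[ \alpha ts+\beta wu\ \ge\ \alpha td+\beta w\frac{N_2}{d}
   \ \ge\ \alpha de+\beta\frac{N}{de}. \]
Since $de$ divides $N$, the induction is complete.\eop

\begin{corollary}[Bradley]
Every eigenvector of $D$ has sparsity at least $(\eta_1+\eta_2)/2$.
Hence the vectors of Theorem~\ref{thm:main} have at most four times
the sparsity of any eigenvector.
\end{corollary}

\proof An eigenvector $v$ has the same support as $Dv$. Take
$\alpha=\beta=1$ in Lemma~\ref{lem:uncertainty}, and note that among
divisors of $N$ the sum $d+N/d$ is smallest at $d=\eta_1$.\eop

\section{Orthonormal Bases}

When $A$ and $B$ come from the same partition, the pieces of $D$ have
orthogonal ranges.

\begin{theorem}\label{thm:orth}
If $m^2$ divides $N$, then $D$ has an orthonormal basis of
eigenvectors of sparsity at most $4N/m$.
\end{theorem}

\proof Let $A$ and $B$ run over the $m$-classes. Vectors in the range
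of $P_ADP_B$ vanish outside $A$. Their transforms vanish outside $B$,
because $DP_ADP_B=P_BDP_AD$ by the proof of Lemma~\ref{lem:commute}.
Since $D$ is unitary, these ranges are orthogonal for distinct ordered
pairs $(A,B)$. Therefore the ranges of the matrices $K_{A,B}=K_{B,A}$
are orthogonal for distinct unordered pairs. They span $\CC^N$ because
$\sum_{A,B}K_{A,B}=2D$. Each is invariant under $D$ by
Lemma~\ref{lem:commute}, and so has an orthonormal basis of
eigenvectors, all supported in $A\cup B$. The union of these bases is
the basis we want.\eop

If $N$ is a perfect square, then $m=\sqrt N$ gives exactly the bound
$2(\eta_1+\eta_2)$ of Theorem~\ref{thm:main}. If $N$ is any power of
two, the largest admissible $m$ gives a bound of at most $4\sqrt{2N}$.

\section{A Short Comparison}

Bradley's eigenvectors are supported on the same sets $A\cup B$ as
ours, and his combs are, up to scale, the columns of $D$ restricted to
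single residue classes. The saving is that we never have to work with
them. His proof needs the identity $D^4=I$ and the four projections
built from it, the formula for the transform of a modulated comb, the
fact that the combs form a basis, and the expansion of each projected
comb. The proof of Theorem~\ref{thm:main} replaces these four steps
with the vanishing of one sum of roots of unity. His longer route does
yield closed formulas for the vectors, which he uses to discuss fast
changes of basis and some further small orthogonal cases. We have not
revisited those topics.

\end{document}
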